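# STEPDOWN PROCEDURES AND THE EXACT THRESHOLD FOR VARIABLE SELECTION UNDER A VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a high-dimensional linear model with fixed design and independent centred errors, about which only a variance bound is known. We construct p-values for which stepdown procedures select the true model above an explicit threshold. For sparse 0–1 designs this threshold is exact among all selection rules, constant included, for bounded as well as polynomially growing sparsity. It exceeds the Gaussian threshold when each variable occurs in $O(\log p)$ observations. The result replaces the non-Gaussian consistency theorem of Furmańczyk (2016), which is shown to fail for designs with high leverage.

2020 *Mathematics Subject Classification*: Primary 62J15, 62C20; Secondary 62J05, 62G35.

*Key words and phrases*: stepdown procedure, support recovery, leverage, heavy tails, sharp threshold.

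## 1. Introduction

In studies of rare genetic variants or rare words, a predictor may be nonzero for only a few observations. The normal approximation then cannot be trusted at significance levels of order $1/p$. We ask how large the coefficients must be for consistent selection in such problems. The model is

$$\mathbb Y=\mathbb X\beta+\varepsilon, \tag{1}$$

where $\mathbb X$ is a deterministic $n\times p$ matrix with columns $X_j$, and $p=p(n)\to\infty$. We call the errors *admissible* if they are independent, $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i^2\le\sigma^2$, with $\sigma$ known. The support $I_0$ of $\beta$ has size $p_0\in[1,p)$, which may grow with $n$.

Take p-values $\pi_j$ for the hypotheses $\beta_j=0$, and thresholds $0<\alpha_1\le\dots\le\alpha_p<1$. A stepdown procedure [10] goes through the ordered p-values and rejects until the first $r$ with $\pi_{(r)}>\alpha_r$. Write $\hat I$ for the rejected set and $V=|\hat I\setminus I_0|$. Consistency means that $\mathbb P(\hat I=I_0)\to1$.

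Furmańczyk [8] applied such procedures to the corrected Ridge p-values of Bühlmann [1], with $p_0$ fixed. His Theorem 2 gives consistency for Gaussian errors. His Theorem 8 asserts it, under the same signal condition, for i.i.d. errors with three moments. Example 9 below shows that the latter assertion needs a restriction on the design.

In the Gaussian sequence model the exact threshold is $\sqrt{2\log p}+\sqrt{2\log p_0}$ standard errors [2]; see [9] for other error laws. Sharp results in regression are available for light-tailed errors, with Gaussian designs [16] or under restricted isometry [13]. For heavy-tailed errors, selection consistency is studied in [7], and the Gaussian order of magnitude is attained for dense random designs in [14]. In binary regression, sparsity of the design is known to affect the detection boundary [12]. To our knowledge, the exact selection threshold under a moment assumption has not been determined for designs with high leverage.

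We give a consistency theorem for general fixed designs and prove that it is exact for sparse 0–1 designs. For instance, if $p_0$ is fixed and each column contains $k$ ones, the threshold for $\min_{j\in I_0}|\beta_j|$ is

$$(1+o(1))\,2\sigma\sinh h,\qquad\text{where}\quad 2kh\tanh h=\log p. \tag{2}$$

This is asymptotic to the Gaussian value $\sigma\sqrt{2\log p/k}$ if $k\gg\log p$, and to $\sigma p^{1/(2k)}$ if $k\ll\log p$.

Several ideas come from earlier work. Nishiyama [15] proved that two-point laws minimize the relevant Rényi divergences for given means and variances, and the cubic argument in Lemma 12 has a counterpart in his proof. Scores bounded by logarithms of quadratics are due to Catoni [3]. Van Parys and Zwart [18] found optimal scores for estimating a single mean, which corresponds to $\rho=0$ below. Score vectors are used as in [20], and iteration over decreasing scales as in [13]. The lower bound uses the change of measure of [19] and resembles converses in noisy group testing [4, 5]. Lattice laws appear as worst-case noise in [17].

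Section 2 states the results on error control and consistency (Proposition 1, Theorem 2) and on optimality (Theorem 6, Proposition 8). Section 3 evaluates (2) numerically. The proofs are collected in the Appendix.

## 2. Main results

Dividing $\mathbb Y$ and $\beta$ by $\sigma$, we take $\sigma=1$. We assume $\alpha_1\le1/p$ and put $L=\log(1/\alpha_1)$.

### 2.1. General designs

Let $h(x)=\operatorname{arsinh}(|x|/2)$. For a vector or scalar $u$, write $h_i=h(u_i)$ and define, for $0\le\rho<1$,

$$R_\rho(u)=\frac2{1-\rho}\sum_i\log\frac{\cosh h_i}{\cosh\rho h_i},\qquad N(u)=\sum_i\tanh^2h_i=\sum_i\frac{u_i^2}{4+u_i^2}.$$

In particular $R_0(u)=\sum_i\log(1+u_i^2/4)$. For $v\ne0$ and $1\le s\le p$, the *threshold* $\tau(v,s)$ is the unique $\tau>0$ such that

$$\sup_{0\le\rho<1}\Big\{R_\rho(\tau v)-\frac{1+\rho}{1-\rho}\log s\Big\}=L. \tag{3}$$

Next we define the scores. For $x\ne0$ let $h=h(x)$, $t=(1+\rho)h$, $t'=(1-\rho)h$ and

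$$c_0=\frac{2h\sinh t'}{t'\sinh2h},\qquad Q_0(z)=\frac{(1+z^2)\cosh t+(1-z^2)c_0}2+z\sinh t.$$

The quadratic $Q_0$ is positive. With $z_0$ its minimum point, set

$$\psi_{x,\rho}(y)=\log Q_0\Big(\max\Big\{z_0,\frac{\operatorname{sgn}(x)y-\sinh h}{\cosh h}\Big\}\Big)+\log\frac{\cosh h}{\cosh\rho h},\qquad\psi_{0,\rho}=0.$$

The procedure uses deterministic nonzero score vectors $v_j\in\mathbb R^n$ (for example $v_j=X_j$), a tolerance $\eta=\eta_n>0$, and a set $\mathcal S\subset[1,p]$ of at most $2L$ candidate sparsities. For $s\in\mathcal S$ put $u=u_{j,s}=\tau(v_j,s)v_j$. Let $\rho$ maximize the expression in braces in (3) over $[0,1-\eta/8]$, and let

$$T_{j,s}(r)=\sum_i\psi_{e^{5\eta}u_i,\rho}(r_i-\eta u_i)-2\eta N(u).$$

Given an initial estimator $\tilde\beta$, which may be computed from the same data, our p-values are

$$\pi_j=\min\Big\{1,\ \min_{s\in\mathcal S,\,\pm}e^{-T_{j,s}(\pm r^{(j)})}\Big\},\qquad r^{(j)}=\mathbb Y-\mathbb X\tilde\beta+\tilde\beta_jv_j. \tag{4}$$

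Observe that

$$r^{(j)}=\varepsilon+\beta_jv_j+d^{(j)},\qquad d^{(j)}=\sum_l(\beta_l-\tilde\beta_l)(X_l-\mathbf 1_{\{l=j\}}v_j). \tag{5}$$

To measure the bias $d^{(j)}$, put $w_i=\log(1+u_i^2)/u_i$, with $w_i=0$ if $u_i=0$, and define the seminorms

$$\|d\|_u=\frac{|\sum_iw_id_i|+(L\sum_iw_i^2d_i^2)^{1/2}}{N(u)},\qquad\|d\|_{(j)}=\max_{s\in\mathcal S}\|d\|_{u_{j,s}}.$$

Let $N_*=\min_{j,s}N(u_{j,s})$. Our conditions are:

**(A)** $\mathbb P(\max_j\|d^{(j)}\|_{(j)}\le\eta^2)\to1$.

**(B)** $\eta\to0$ and $\eta^2N_*/\log L\to\infty$.

**(C)** $p\alpha_{p_0+1}\to0$.

**(D)** For some $s\in\mathcal S$ with $p_0\le2s$, we have $|\beta_j|\ge(1+8\eta)\tau(v_j,s)$ for all $j\in I_0$.

**Proposition 1.** *For admissible errors, under* (A) *and* (B), *a stepdown procedure based on* (4) *satisfies* $\mathbb P(V\ge1)\le p\alpha_{p_0+1}+o(1)$.

**Theorem 2.** *For admissible errors, under* (A)–(D), *a stepdown procedure based on* (4) *is consistent.*

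The sparsity need not be known. If $\mathcal S$ consists of the powers of two up to any upper bound for $p_0$, then (D) follows from $|\beta_j|\ge(1+8\eta)\tau(v_j,p_0)$. By (8) below, a simple sufficient condition for this is

$$\sum_i\log(1+\beta_j^2v_{ij}^2/4)\ge3L,\qquad j\in I_0. \tag{6}$$

We now construct an initial estimator. Put $\bar s=\max\mathcal S$, $a_j=(1+8\eta)\tau(v_j,\bar s)$ and $\phi_j(r)=\mathbf 1\{T_{j,\bar s}(r)\ge L\}$. Let $m_0\ge0$ be the least integer with $\max_j\|\mathbb Y\|_{(j)}\le2^{m_0}\eta^2$. Start from $b=0$. For $m=m_0,\dots,0$, compute $r=2^{-m}(\mathbb Y-\mathbb Xb)$ and update all coordinates simultaneously:

$$b_j\leftarrow b_j+2^ma_j\big(\phi_j(r)-\phi_j(-r)\big). \tag{7}$$

Each step takes $O(np)$ arithmetic operations and evaluations of elementary functions. The required condition is deterministic:

**(E)** $p_0\le2\bar s$ and $\max_j\sum_{l\in I_0}a_l\|X_l-\mathbf 1_{\{l=j\}}v_j\|_{(j)}\le\eta^2/4$.

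**Proposition 3.** *Under* (B) *and* (E), *the output $\tilde\beta$ of* (7) *satisfies* (A). *Under* (B)–(E), *the resulting stepdown procedure is consistent uniformly in $\beta$ and in the admissible error law.*

**Remark 4.** Suppose that the leverages satisfy $\max_iv_{ij}^2/\|v_j\|_2^2\le1/k$ for all $j$.

(a) We have $N_*\ge\min(k,L)/3$, so (B) can be met once $k/\log L\to\infty$. For integer $k$, the quantity $\tau(v_j,s)\|v_j\|_2$ is largest when $v_j$ is a 0–1 vector with $k$ ones.

(b) If $k\ge cL$ for a fixed $c>0$, then, with $\circ$ the entrywise product,

$$\|d\|_{(j)}\le C(c)\,\frac{|v_j'd|/\sqrt L+\|v_j\circ d\|_2}{\|v_j\|_2}.$$

For unit columns, $v_j=X_j$ and $p_0\le2\bar s$, condition (E) then holds with a slowly decreasing $\eta$ if

$$p_0\max_{j\ne l}\big(|X_j'X_l|+\sqrt L\,\|X_j\circ X_l\|_2\big)\to0.$$

(c) If $k/L\to\infty$, then $\tau(v_j,s)\|v_j\|_2\sim\sqrt{2L}+\sqrt{2\log s}$.

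**Remark 5.** To compare with [8], let $g_j$ be the $j$th row of the pseudo-inverse of $\mathbb X$, which is the limit of the Ridge weights. Let $P_{\mathbb X}$ be the projection onto the row space, and take $v_j=(P_{\mathbb X})_{jj}g_j/\|g_j\|_2^2$. In the notation of [8], $\|v_j\|_2=a_{n,j}(P_{\mathbb X})_{jj}$, and $|v_j'd^{(j)}|/\|v_j\|_2$ is the bias bounded there by $\Delta_{j,n}$.

In case (c), Theorem 2 allows this bias to be $o_{\mathbb P}(\sqrt L)$, provided that $\|v_j\circ d^{(j)}\|_2/\|v_j\|_2=o_{\mathbb P}(1)$, both uniformly in $j$. Also, (C) admits Holm's procedure with $L\sim\log p$, whereas the condition $p\alpha_p\to0$ of [8] forces $L\ge2\log p$ for that procedure.

### 2.2. The exact threshold

Let $s=s(n)\ge1$ be an integer, and fix $\omega,\gamma>0$. We consider the following designs.

**(F)** $\mathbb X$ is a 0–1 matrix with $k$ ones in each column, and $k/(\log p)^{3/4}\to\infty$. Two distinct columns have at most $\omega$ common ones. Each column meets (has a common one with) at most $p^{1-\gamma}/s$ columns, itself included.

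Define $\tau^*=2\sinh h$, where $h$ solves

$$\sup_{0\le\rho<1}\Big\{\frac{2k}{1-\rho}\log\frac{\cosh h}{\cosh\rho h}-\frac{1+\rho}{1-\rho}\log s\Big\}=\log p.$$

**Theorem 6.** *Assume* (F) *and fix $\delta\in(0,1)$.*

(i) *Use* (4) *and* (7) *with $v_j=X_j$, $\mathcal S=\{s\}$, $\eta\to0$ sufficiently slowly, and Holm's thresholds $\alpha_j=1/((p+1-j)\log p)$. There is a family $\mathcal I$ containing a proportion $1-o(1)$ of the $s$-subsets of $\{1,\dots,p\}$, and all of them if $s$ is bounded, with the following property. The procedure is consistent uniformly over admissible errors and over all $\beta$ with $I_0\in\mathcal I$ and $\min_{j\in I_0}|\beta_j|\ge(1+\delta)\tau^*$.*

(ii) *Let $I_0$ be a uniformly random $s$-subset, and let $\beta_j=(1-\delta)\tau^*$ on $I_0$. There are admissible error laws, depending on $I_0$, under which $\mathbb P(\hat I=I_0)\to0$ for every selection rule $\hat I$.*

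(iii) *If instead $\beta_j=(1-\delta)\tau^*/\sqrt2$ on $I_0$, the conclusion of* (ii) *holds with i.i.d. symmetric errors of variance one, whose law does not depend on $I_0$.*

Parts (ii) and (iii) concern averages over supports, so they also apply within $\mathcal I$. Thus $\tau^*$ is the exact minimax threshold. For bounded $s$ it reduces to (2). If $k\ge c\log p$, the errors in (ii) are uniformly bounded, so the loss against the Gaussian threshold is not caused by missing higher moments.

**Example 7.** Take a prime $q\ge k$ and an integer $\omega\ge1$. Index the rows by $\{1,\dots,k\}\times\mathbb F_q$ and the columns by the polynomials $f$ over $\mathbb F_q$ of degree at most $\omega$. Put ones at the positions $(x,f(x))$, as in [11]. Then $n=kq$, $p=q^{\omega+1}$, and a column meets at most $kp/q$ columns. Hence (F) holds whenever $k\gg(\log p)^{3/4}$ and $ks\le q^{1-c}$ for some $c>0$. This includes $p\gg n$, $k\asymp\log p$ and $s\asymp n^a$ for any $0\le a<1$.

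The next result shows that, with $v_j=X_j$ and $L\asymp\log p$, the order of the bound in (6) cannot be improved for any design.

**Proposition 8.** *Let the errors be i.i.d. Student variables with a fixed number $df>2$ of degrees of freedom, scaled to variance one. There is $c_{df}>0$ with the following property. For any $\mathbb X$, if the numbers $b_j\ne0$ satisfy $\sum_i\log(1+b_j^2X_{ij}^2/4)\le c_{df}\log p$ for all $j$, then every selection rule has*

$$\max_j\mathbb P_{\beta=b_je_j}(\hat I\ne\{j\})\ge\frac12-\frac{\log2}{\log p}.$$

**Example 9.** Proposition 7 and Theorem 8 of [8] are false as stated. Let $p=n^2$, $m=\lfloor n/2\rfloor$ and $\mathbb X=\sqrt n\operatorname{diag}(\mathbf I_m,Z)$, where $Z$ has no zero column. Take $\beta=n^{-c}e_1$ with $0<c<1/2$, $\alpha_j=p^{-3/2}$, and standardized Student errors with $df=5$.

For $j\le m$, the $j$th row of $P_{\mathbb X}$ is $e_j'$ and $a_{n,j}=\sqrt n(1+\lambda_n)$. Conditions (A), (B$_1$), (C), (D) of [8] therefore hold with $\Delta_{j,n}=1$ for $j\le m$, the other $\Delta_{j,n}$ sufficiently large, and $\lambda_n$ sufficiently small.

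However, $a_{n,j}\hat\beta_{\mathrm{corr},j}=\varepsilon_j$ for $2\le j\le m$. The largest of these exceeds $n^{1/6}$ with probability tending to one, while the critical value is $O(\sqrt{\log n})$. Thus $\mathbb P(V\ge1)\to1$. For $c$ close to $1/2$, Proposition 8 applied to the first $m$ columns shows that no rule is uniformly consistent over $\beta=n^{-c}e_j$, $j\le m$.

**Remark 10.** The exact constant is proved for designs satisfying (F), over errors that need not be identically distributed. For i.i.d. errors, Theorem 6 determines the threshold within a factor $\sqrt2$. For dense random designs, the condition in Remark 4(b) needs $p_0=o(\sqrt{n/\log p})$, which is more restrictive than the sparsity conditions of [13, 14].

## 3. Numerical comparison

The ratio of (2) to the Gaussian threshold $\sigma\sqrt{2\log p/k}$ is asymptotic to $\sqrt{\sinh(2h)/(2h)}$. Table 1 gives values of this formula; no simulation is involved.

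**Table 1.** The cost of knowing only a variance bound, for fixed $p_0$

| $(\log p)/k$ | 1/4 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Ratio | 1.04 | 1.20 | 1.51 | 2.74 | 13.7 |

## 4. Appendix

In Lemmas 11–13, $C$ denotes absolute constants. Later it may depend on the fixed parameters of the statement being proved.

**Lemma 11.**

(a) $N(u)\le R_0(u)\le R_\rho(u)\le2R_0(u)$.

(b) $R_\rho(e^xu)\ge R_\rho(u)+xN(u)$ *for $x\ge0$.*

(c) $R_{\rho'}(u)-R_\rho(u)\le8(1-\rho)N(u)$ *for $1/2\le\rho\le\rho'<1$.*

(d) *For scalar $x>0$, $R_\rho(x)/x^2$ is nonincreasing.*

*Proof.* It suffices to treat one coordinate, for which

$$R_\rho=\frac2{1-\rho}\int_\rho^1h\tanh(\theta h)\,d\theta.$$

This is nondecreasing in $\rho$. Since $\theta\tanh h\le\tanh\theta h\le\tanh h$, it lies between $h\tanh h$ and $2h\tanh h$, which gives (a).

The ratio $R_\rho/h$ is nondecreasing in $h$, so $dR_\rho/dh\ge R_\rho/h\ge\tanh h$. As $dh/d\log|u|=\tanh h$, we get (b).

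The difference in (c) is at most $2h(\tanh h-\tanh\rho h)\le2(1-\rho)h^2/\cosh^2(h/2)$. Now use $h\coth h\le1+h\le2\cosh(h/2)$.

Finally, $\tanh(\theta h)/h$ and $h(x)/x$ are nonincreasing, which gives (d). ∎

The integral formula and (b) show that the left side of (3) is continuous and strictly increasing in $\tau$, from $-\log s$ to $\infty$. So $\tau(v,s)$ is well defined, and it is nondecreasing in $s$. From (a) and $\log s\le L$, the vector $u=\tau(v,s)v$ satisfies

$$L/2\le R_0(u)\le2L,\qquad N(u)\le2L. \tag{8}$$

**Lemma 12.** *Let $x\ne0$, $\psi=\psi_{x,\rho}$ and $\nu=(1-\rho)/(1+\rho)$.*

(a) *The map $\theta\mapsto\psi(y+\theta x)$ is nondecreasing. If $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1$, then*

$$\mathbb Ee^{\psi(\xi)}\le1,\qquad\mathbb Ee^{-\nu\psi(x+\xi)}\le e^{-\nu R_\rho(x)}.$$

(b) *For all $y,d$,*

$$|\psi(y+d)-\psi(y)|\le2\log(1+2|xd|),\qquad|\psi'(y)-\psi'(0)|\le8|x|\min(1,|xy|).$$

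*If $|x|\le2$, then $|\psi'(0)-(1+\rho)x/2|\le C|x|^3$.*

*Proof.* (a) Put

$$c_1=\frac{2h\sinh t}{t\sinh2h},\qquad Q_1(z)=\frac{(1+z^2)\cosh t'+(1-z^2)c_1}2-z\sinh t'.$$

Since $\sinh y/y$ increases, $c_0,c_1\in(0,1)$. Each $Q_i$ has a positive leading coefficient and discriminant $c_i^2-1<0$, so it is positive.

Let $f=t^{-1}\log Q_0+(t')^{-1}\log Q_1$. From $Q_0(\pm1)=e^{\pm t}$ and $Q_1(\pm1)=e^{\mp t'}$ we get $f(\pm1)=0$. Since $t+t'=2h$, we also have

$$\pm tt'f'(\pm1)=2h-\frac{2h}{\sinh2h}\big(e^{\mp t}\sinh t'+e^{\pm t'}\sinh t\big)=0.$$

The numerator of $f'$ is a cubic with positive leading coefficient. By Rolle's theorem its third root lies in $(-1,1)$. Thus $\pm1$ are the minimum points of $f$, and $f\ge0$. Equivalently, $Q_0^{-\nu}\le Q_1$.

The function $Q(z)=Q_0(\max\{z_0,z\})$ is nondecreasing and at most $Q_0$. Since $z_0<0$ and $Q_1$ decreases on $(-\infty,0]$, we still have $Q^{-\nu}\le Q_1$.

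Let $z=(\operatorname{sgn}(x)y-\sinh h)/\cosh h$ and $M=\cosh\rho h/\cosh h$. For $y=\xi$ we have $\mathbb Ez=-\tanh h$ and $\mathbb Ez^2\le1$, so

$$\mathbb EQ_0(z)\le\cosh t-\tanh h\sinh t=M.$$

For $y=x+\xi$ we have $\mathbb Ez=\tanh h$ and $\mathbb Ez^2\le1$, so likewise $\mathbb EQ_1(z)\le M$. Since $e^\psi=Q/M$ and $M^{1+\nu}=e^{-\nu R_\rho(x)}$, part (a) follows.

(b) Completing the square gives $\psi(y)=\text{const}+g(A\operatorname{sgn}(x)y+A')$ for some $A'$, where

$$g(y)=\log(1+y_+^2),\qquad A=\frac{\cosh t-c_0}{\sqrt{1-c_0^2}\,\cosh h}.$$

As $t'\le h$, we have $1-2h^2/3\le2h/\sinh2h\le c_0\le1/\cosh h$. Hence $\cosh t-c_0\le\frac83\sinh^2h$ and $A\le2|x|$. The first two bounds now follow because $|g(y+d)-g(y)|\le2\log(1+|d|)$, $0\le g'\le1$, and $g'$ is 2-Lipschitz.

For $|x|\le2$ we have, uniformly in $\rho$,

$$Q_0'(-\tanh h)=\frac{\sinh\rho h}{\cosh h}+c_0\tanh h=(1+\rho)h+O(h^3),\qquad Q_0(-\tanh h)=1+O(h^2).$$

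The first quantity is positive, so $-\tanh h>z_0$. Moreover $\min Q_0=(1-c_0^2)/(2\cosh t-2c_0)\ge3/32$. Since $h=|x|/2+O(|x|^3)$, the last bound follows. ∎

The next lemma holds simultaneously over all small biases. This is why $\tilde\beta$ may depend on the errors.

**Lemma 13.** *Let $\eta$ be smaller than a suitable absolute constant, and let $\xi$ be an admissible error vector. Fix $j,s$ and write $v=v_j$, $\tau=\tau(v,s)$, $u=\tau v$, $N=N(u)$, $T=T_{j,s}$. Then, for every real $x$,*

$$\mathbb P\Big(\sup_{\theta\le0,\ \|d\|_u\le\eta^2}T(\xi+\theta v+d)\ge x\Big)\le e^{-x-\eta N}+e^{-2L}, \tag{9}$$

$$\mathbb P\Big(\inf_{\theta\ge(1+8\eta)\tau,\ \|d\|_u\le\eta^2}T(\xi+\theta v+d)<L\Big)\le s^{-1}e^{-\eta^2N/16}+e^{-2L}. \tag{10}$$

*Proof.* Write $\psi_i=\psi_{e^{5\eta}u_i,\rho}$ and $\Psi(y)=\sum_i\psi_i(y_i)$. Let $J=\{i:|u_i|\le1\}$. Then $\sum_Ju_i^2\le5N\le10L$ and $|J^c|\le5N$. Since $\mathbb E\exp\min(1,u_i^2\xi_i^2)\le1+2u_i^2$, the event

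$$G=\Big\{\sum_{i\in J}\min(1,u_i^2\xi_i^2)\le22L\Big\}$$

has probability at least $1-e^{-2L}$.

Take any $d$ with $\|d\|_u\le\eta^2$, and put $W=(\sum_iw_i^2d_i^2)^{1/2}$. By (8),

$$\Big|\sum_iw_id_i\Big|\le\eta^2N,\qquad\sqrt L\,W\le\eta^2N,\qquad W^2\le2\eta^4N. \tag{11}$$

Obtain $d^\circ$ from $d$ by setting to zero the coordinates $i\notin J$ with $|d_i|\le\eta|u_i|$. Monotonicity gives, for all $y$,

$$\Psi(y+d-\eta u)\le\Psi(y+d^\circ)\le\Psi(y+d+\eta u). \tag{12}$$

We claim that on $G$, for both $y=\xi$ and $y=\xi+e^{5\eta}u$,

$$|\Psi(y+d^\circ)-\Psi(y)|\le C\eta^2N\le\eta N. \tag{13}$$

First let $i\notin J$ with $m_i:=|d_i|/(\eta|u_i|)>1$. By Lemma 12(b), its contribution is at most

$$2\log(1+4\eta m_iu_i^2)\le2m_i\log(1+u_i^2)=2|w_id_i|/\eta.$$

Here $|w_id_i|/\eta\ge\log2$, so these contributions sum to at most $CW^2/\eta^2$.

For $i\in J$ we have $|u_i|\le C|w_i|$ and $\psi_i'(0)=\kappa w_i+O(|u_i|^3)$, where $\kappa=(1+\rho)e^{5\eta}/2\le2$ does not depend on $i$. Therefore

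$$\Big|\sum_J\psi_i'(0)d_i\Big|\le2\Big|\sum_iw_id_i\Big|+2\sum_{J^c}|w_id_i|+C\sum_J|u_i||w_id_i|\le2\eta^2N+C\sqrt N\,W.$$

By Lemma 12(b), the remainder over $J$ is at most

$$C\sum_J|u_id_i|\big(\min(1,|u_i\xi_i|)+u_i^2+|u_id_i|\big)\le C\sqrt L\,W+CW^2,$$

where we used the Cauchy–Schwarz inequality and $G$. Now (11) gives (13).

On $G$, by monotonicity, (12) and (13), the supremum in (9) is at most $\Psi(\xi)-\eta N$. Independence and Lemma 12(a) give $\mathbb Ee^{\Psi(\xi)}\le1$, so Markov's inequality proves (9).

Since $1+8\eta\ge e^{5\eta}+2\eta$, on $G$ the infimum in (10) is at least $\Psi(\xi+e^{5\eta}u)-3\eta N$. By Lemma 11(c), restricting $\rho$ to $[0,1-\eta/8]$ lowers the supremum in (3) by at most $\eta N$. Lemma 11(b) then gives

$$R_\rho(e^{5\eta}u)\ge L+\nu^{-1}\log s+4\eta N.$$

Lemma 12(a) and Markov's inequality yield

$$\mathbb P\big(\Psi(\xi+e^{5\eta}u)<L+3\eta N\big)\le s^{-1}e^{-\nu\eta N}.$$

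As $\nu\ge\eta/16$, this proves (10). ∎

*Proof of Proposition 1.* The first true null hypothesis in the ordering has rank at most $p_0+1$. So $V\ge1$ implies $\pi_j\le\alpha_{p_0+1}$ for some $j\notin I_0$. Use (5), (A), and (9) with $\xi=\pm\varepsilon$. This gives

$$\mathbb P(V\ge1)\le o(1)+4Lp\big(\alpha_{p_0+1}e^{-\eta N_*}+e^{-2L}\big).$$

The claim follows from (B) and $p\le e^L$. ∎

*Proof of Theorem 2.* Proposition 1 and (C) give $\mathbb P(V\ge1)\to0$. Take $s$ from (D), and apply (10) with $\xi=\operatorname{sgn}(\beta_j)\varepsilon$. By (5), (A) and (B),

$$\mathbb P\Big(\max_{j\in I_0}\pi_j>\alpha_1\Big)\le o(1)+2e^{-\eta^2N_*/16}+e^{-L}\to0.$$

Every hypothesis with $\pi_j\le\alpha_1$ is rejected, so $\mathbb P(\hat I=I_0)\to1$. ∎

*Proof of Proposition 3.* Call a vector $\xi$ *good* if, for all $j$, both signs and all $d$ with $\|d\|_{(j)}\le\eta^2$,

$$\phi_j(\pm\xi+\theta v_j+d)=\begin{cases}0&\text{if }\theta\le0,\\1&\text{if }\theta\ge a_j\text{ and }j\in I_0.\end{cases}$$

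By Lemma 13, an admissible vector fails to be good with probability at most $6e^{-\eta^2N_*/16}+4e^{-L}=o(1/L)$. In particular, the deterministic vector $0$ is good for large $n$. Also, with probability tending to one, $2^{-m}\varepsilon$ is good for all integers $0\le m\le2L$.

For $u=u_{j,s}$ we have $\sum_iw_i^2\le CN(u)$, and hence $\mathbb E\|\varepsilon\|_u\le C\sqrt L$. Moreover $\eta^{-2}\le N_*\le2L$ for large $n$. By Markov's inequality,

$$\mathbb P\Big(\max_j\|\varepsilon\|_{(j)}>4^L\eta^2/2\Big)\le CpL^{5/2}4^{-L}\to0.$$

We work outside these exceptional events.

Since $0$ is good, a step with $m>m_0$ leaves $b=0$ unchanged. We may therefore regard the iteration as starting from an arbitrarily large $m$. We show by downward induction that, before step $m$,

$$\operatorname{supp}b\subset I_0,\qquad|\beta_j-b_j|\le2^{m+1}a_j\quad\text{for all }j. \tag{14}$$

This is true for large $m$. Assume it, and put $\theta_j=2^{-m}(\beta_j-b_j)$. By (E), for each $j$ we can write $r=2^{-m}\varepsilon+\theta_jv_j+d$ with $\|d\|_{(j)}\le\eta^2/2$. If $m>2L$, absorb $2^{-m}\varepsilon$ into $d$. In either case $r=\xi+\theta_jv_j+d$ with $\xi$ good and $\|d\|_{(j)}\le\eta^2$.

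Thus $b_j$ does not move if $\theta_j=0$, any move has the sign of $\theta_j$, and a move occurs if $|\theta_j|\ge a_j$. Since $|\theta_j|\le2a_j$, after the step we have $|\beta_j-b_j|\le2^ma_j$. This proves (14).

At the end, $\operatorname{supp}\tilde\beta\subset I_0$ and $|\beta_j-\tilde\beta_j|\le a_j$. Now (5) and (E) give (A). The probability bounds here and in the two preceding proofs are uniform, which gives the second assertion. ∎

*Proof of Remark 4.* Let $u=u_{j,s}$. By (8), $\|u\|_2^2\ge2L$. Therefore

$$N(u)\ge\frac{\|u\|_2^2}{4+\|u\|_2^2/k}\ge\frac{\min(k,L)}3.$$

Lemma 11(d) gives $R_\rho(u)\ge kR_\rho(\|u\|_2/\sqrt k)$, which completes (a).

If $k\ge cL$, the last inequality with $\rho=0$, together with (8), gives $\|u\|_2^2\le CL$. Hence $\max_i|u_i|\le C$ and $N(u)\asymp L$. Part (b) follows from $|w_i|\le|u_i|$, $|w_i-u_i|\le|u_i|^3$ and the Cauchy–Schwarz inequality.

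If $k/L\to\infty$, then $\max_i|u_i|\to0$, so $R_\rho(u)\sim(1+\rho)\|u\|_2^2/4$ uniformly in $\rho$. With this expression in place of $R_\rho$, equation (3) has the solution $\|u\|_2=\sqrt{2L}+\sqrt{2\log s}$. This gives (c). ∎

*Proof of Theorem 6.* Note that (F) implies $s\le p^{1-\gamma}$.

(i) Here $L=\log p+\log\log p$, and (C) holds. Remark 4(a) and Lemma 11(b) show that $\tau:=\tau(X_j,s)\sim\tau^*$. Thus (D) holds for large $n$.

Fix an integer $m\ge2/\gamma$, with $m>s$ if $s$ is bounded. Let $\mathcal I$ consist of the $s$-sets $S$ such that every column meets fewer than $m$ columns indexed by $S$. A uniformly random $S$ violates this with probability at most

$$p\,(p^{1-\gamma}/s)^m(s/p)^m\le1/p.$$

By (8), $k\log(1+\tau^2)\le8L$. For $I_0\in\mathcal I$, the sum in (E) is therefore at most

$$\frac{2m\log(1+\tau^2)(\omega+\sqrt{\omega L})}{N_*}\le\frac{CL^{3/2}}{k\min(k,L)}\to0.$$

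Also $N_*/\log L\to\infty$. So (B) and (E) hold if $\eta\to0$ slowly enough, and Proposition 3 applies.

(ii), (iii) Now put $L=\log p$, $h=h((1-\delta)\tau^*)$ and $N=k\tanh^2h$. Let $\zeta_i$ be i.i.d. signs with mean $\tanh h$, and put $\Lambda=2h\sum_{i=1}^k\zeta_i$.

*Step 1: the error laws.* For every set $S$ we define a law $\mathbb P_S$ of $\mathbb Y$, with $\beta=b\mathbf 1_S$.

In (ii), $b=2\sinh h$. Take $\varepsilon_i=\zeta_i\cosh h-\sinh h$ if row $i$ has a one in some column of $S$, and the negative of this otherwise. These errors have mean zero and variance one, and $|\varepsilon_i|\le e^h$. In a row covered once, $Y_i=\sinh h+\zeta_i\cosh h$. In an uncovered row, $Y_i=\sinh h-\zeta_i\cosh h$.

In (iii), $b=\sqrt2\sinh h$. Take $\mathbb P(\varepsilon_i=mb)\propto e^{-2h|m|}$ for $m\in\mathbb Z$. The variance is $b^2/(2\sinh^2h)=1$. The logarithm of the ratio of the masses at $mb$ and $(m+1)b$ is $2h$ for $m\ge0$ and $-2h$ otherwise. Also $\mathbb P(\varepsilon_i\ge0)=(1+\tanh h)/2$.

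Call $j\in S$ *isolated* if $X_j$ meets no other column of $S$. In both constructions, the variables $\Lambda_j=\log(d\mathbb P_S/d\mathbb P_{S\setminus\{j\}})$ for isolated $j$ are, under $\mathbb P_S$, independent copies of $\Lambda$. A given member of a uniformly random $s$-set is isolated with probability at least $1-2p^{-\gamma}$. So at least $s/2$ members are isolated with probability $1-o(1)$.

*Step 2: some active variable has a small likelihood ratio.* By Remark 4(a) and (8),

$$(1-\delta)^2\min(k,L)/3\le N\le2L,\qquad h\le\log2+L/k.$$

Hence $N\le kh^2\le N(1+h)^2=o(N^2)$, using (F). Choose $D$ with $\sqrt k\,h\ll D\ll N$, and put $y=\log(p/s)-2D$. Then $D\to\infty$, and $y>0$ for large $n$. We claim that

$$\mathbb P(\Lambda>y+D)^{s/2}\to0. \tag{15}$$

Let $\mathbb P^\rho$ be the law under which the signs have mean $\tanh\rho h$. Under $\mathbb P^\rho$, the variable $\Lambda$ has mean $\mu_\rho=2kh\tanh\rho h$ and variance at most $4kh^2=o(D^2)$. If $\mu_1\le y+D/2$, Chebyshev's inequality gives (15).

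Otherwise choose $\rho\in(0,1)$ with $\mu_\rho=y$, and put $a=(1-\rho)/2$. Since $D/2<\mu_1-\mu_\rho\le4akh^2$, we have $aD\to\infty$. Moreover

$$\frac{d\mathbb P}{d\mathbb P^\rho}=e^{a\Lambda-\Gamma},\qquad\Gamma=k\log\frac{\cosh h}{\cosh\rho h}.$$

The definition of $\tau^*$ and Lemma 11(b) give $\Gamma\le a(\log(p/s)-\delta N)+\log s$. Restricting to the event $|\Lambda-y|\le D$, whose $\mathbb P^\rho$-probability tends to one, we obtain

$$s\,\mathbb P(\Lambda\le y+D)\ge(1-o(1))e^{a(\delta N-3D)}\to\infty.$$

This proves (15) in the second case too.

*Step 3: change of measure.* By Steps 1 and 2, with probability $1-o(1)$ some isolated $j\in I_0$ has $\Lambda_j\le\log(p/s)-D$. Therefore, for any rule $\hat I$,

$$\mathbb P(\hat I=I_0)\le o(1)+\frac ps e^{-D}\binom ps^{-1}\sum_{|S|=s}\sum_{j\in S}\mathbb P_{S\setminus\{j\}}(\hat I=S).$$

For a fixed set $S'$ of size $s-1$, the events $\{\hat I=S'\cup\{j\}\}$, $j\notin S'$, are disjoint. So the double sum is at most $\binom p{s-1}$. The right side is thus at most $o(1)+e^{-D}p/(p-s+1)\to0$. ∎

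To verify (2), note that for $s=1$ the supremum defining $\tau^*$ equals $2kh\tanh h$. For bounded $s$, take $\rho=1-N^{-1/2}$, where $N=k\tanh^2h$. By Lemma 11(c), the supremum decreases by $O(\sqrt N)$. By Lemma 11(b), this changes $\tau^*$ by a factor $1+O(N^{-1/2})$.

*Proof of Proposition 8.* Let $f$ be the error density, and put $K(x)=\mathbb E\log(f(\varepsilon_1)/f(\varepsilon_1+x))$. The score has mean zero and $(\log f)''$ is bounded, so $K(x)\le Cx^2$. The form of the Student density gives $\log(f(y)/f(y+x))\le C\log(1+C|x|)$ for all $y$. Together these bounds give $K(x)\le C\log(1+x^2/4)$.

For small $c_{df}$, each law $\mathbb P_{\beta=b_je_j}$ therefore has Kullback–Leibler divergence at most $\frac12\log p$ from $\mathbb P_{\beta=0}$. The same bound holds for the mutual information between a uniform index $j$ and $\mathbb Y$. Fano's inequality completes the proof. ∎
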